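# Dynamic Home Care Routing with Immediate Acceptance Decisions: A Constant-Factor Policy for Episodes of Comparable Length

Claude

*Autonomous unpublished manuscript*

## Abstract

Home care providers accept patients without knowing which referrals will follow or how many visits each patient will need. We give a polynomial-time policy for the multi-nurse problem with a worst-case guarantee relative to the optimal online policy. We assume that referrals arrive independently with known probabilities and are answered immediately, that no visit is diverted, and that the objective is discounted revenue. Any single visit fits in a regular shift, which may be extended by a fraction $\beta$. Our policy is then optimal up to a factor $O(\kappa/\beta)$, where $\kappa$ compares the longest possible episode of care with the mean number of visits. For bounded $\kappa$ and fixed $\beta$, this is a constant in every metric, for any number of nurses, depots and service types. The policy also preserves continuity of care. Its core is an $O(1/\beta)$-approximation of the optimal online policy for orienteering with random arrivals. The constants are large, and the result is theoretical.

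## 1 Introduction

A home care provider that accepts a referral commits a nurse to a series of visits. The capacity this consumes depends on where the other patients live, including those not yet referred. Admission, nurse assignment, scheduling and routing are therefore linked in the dynamic *home care routing and scheduling problem* (HRSP).

Khorasanian, Patrick and Sauré (2024) formulated a single-nurse HRSP with an uncertain number of visits as a Markov decision process. They derived a policy from an affine approximation of the value function and evaluated it by simulation. Their lower bound computation was restricted to one small instance, and they left the multi-nurse problem open, apart from a sequential heuristic. Their work raises the question of whether any tractable policy is provably within a fixed factor of the optimal one. We answer it for a version of their model with immediate decisions and no diversions.

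### 1.1 Our contribution

Under the assumptions of Section 2, Theorem 1 gives a polynomial-time policy that earns an $\Omega(\beta/\kappa)$ fraction of the optimal revenue. Here $\beta$ is the overtime allowance and $\kappa$ measures the spread of episode lengths. The fraction has no other dependence on the instance. Our policy keeps each patient with one nurse and does not need to know the number of visits. The benchmark may know that number at referral and may reassign patients within a team every day.

The main step is Theorem 2, on the *booking problem*: random requests with arbitrary values arrive one at a time, and those accepted must fit into length-limited routes. We approximate its optimal online policy within $O(1/\beta)$. To our knowledge, no constant factor was known, even for one vehicle and fixed $\beta$.

The proof shows that a constant fraction of the optimal value can be earned with one simple form of adaptivity, the online selection of a chain in a partial order. This form has a dynamic program of polynomial size. Where to use it can be decided in advance by deterministic orienteering.

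### 1.2 Related literature

Bennett and Erera (2011) and Demirbilek et al. (2019) developed heuristics for home care with immediate acceptance decisions. Cire and Diamant (2022) and Khorasanian et al. (2024) used approximate dynamic programming. Campbell and Savelsbergh (2005) studied a booking problem in home delivery. We know of no constant-factor guarantee in this literature.

Deterministic orienteering is APX-hard and admits constant-factor approximations (Blum et al. 2007, Chekuri et al. 2012). In stochastic orienteering (Gupta et al. 2015), job durations are random but the customers are known. Garg et al. (2008) connect every random arrival, and Anagnostopoulos et al. (2016) connect a prescribed number of them. A recent preprint (arXiv:2612.40366) treats the prize-collecting objective, where route length is a cost and not a constraint.

The prophet inequality of Rubinstein (2016) for downward-closed constraints applies to the single-route booking problem. It loses a polylogarithmic factor against the offline optimum and does not give a polynomial-time routing policy. Approximation of the optimal *online* policy has been developed for laminar constraints and matchings (Anari et al. 2019, Papadimitriou et al. 2021).

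Online chain selection generalizes the monotone subsequence problem of Samuels and Steele (1981). Our geometric argument is inspired by the multiscale analysis of curves in Jones (1990), Schul (2007), and David and Schul (2019). In particular, charging to the length gained between nested scales comes from that work. Gu et al. (2013) remove the logarithmic loss of online Steiner trees (Imase and Waxman 1991) by a different method, based on edge swaps.

### 1.3 Paper structure

Section 2 describes the problem and states the main result. Section 3 introduces the booking problem. Section 4 constructs a policy for one route, and Section 5 extends it to the HRSP. Section 6 concludes. The Appendix proves the geometric theorem used in Section 4.

## 2 Problem description

Travel times $d$ form a metric. Team $i$ consists of $m_i\ge1$ interchangeable nurses with depot $o_i$ and regular shift length $\chi_i$. A nurse's daily tour, including service, may last at most $(1+\beta)\chi_i$, where $0<\beta\le1$.

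Service type $k$ has a service time $e_k>0$, a care pattern $h_k$ (the number of days between visits), and a wait-time target $T_k$. Its number of visits is random in $\{1,\dots,J_k\}$ with mean $\mu_k$. Each visit earns $R_k/\mu_k$, so a referral is worth $R_k$ in expectation. Each team has an arbitrary list of location–type pairs $(l,k)$ that it may serve. As in Khorasanian et al. (2024), these must satisfy

$$2d(o_i,l)+e_k\le\chi_i. \tag{1}$$

Every day brings the same known sequence of referral opportunities. Each has a location, a type, and a probability of producing a referral. All arrivals and all numbers of visits are independent. Many opportunities with small probabilities give the usual discretization of Poisson arrivals.

An arriving referral is either rejected or assigned at once to an eligible team, with a first visit in the next $T_k$ days. That team must perform all its visits. Revenue is credited to the day of referral and discounted by a daily factor $\gamma\in(0,1)$. The system starts empty.

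Let OPT be the supremum of expected revenue over policies that do not foresee referrals. These policies may learn the number of visits when a referral arrives, and may redistribute and reroute each team's patients daily. Teams of size one describe strict continuity of care, while a single team imposes no continuity at all.

This model differs from that of Khorasanian et al. (2024) in three further respects. Referrals are not collected into daily batches. Diversions are unavailable, both to us and to the benchmark. Travel and overtime consume capacity but carry no separate cost.

For a set $G$ of service types, let $h_G$ be the greatest common divisor of their care patterns, and define

$$N_G=\Big\lceil \max_{k\in G}\frac{T_k+h_k(J_k-1)}{h_G}\Big\rceil,\qquad \kappa_G=\frac{N_G}{\min_{k\in G}\mu_k}.$$

Fix any partition of the types into groups, possibly just one, and let $\kappa=\sum_G\kappa_G$.

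For example, suppose all types share a care pattern $h$, with $J_k\le3\mu_k$ and $T_k\le h\mu_k$. Then one group gives $\kappa\le4\max_k\mu_k/\min_k\mu_k$, however long the episodes are. The base instance of Khorasanian et al. (2024) has $\kappa=3.5$.

**Theorem 1.** *For the problem above, there is a randomized policy with expected revenue at least $10^{-17}(\beta/\kappa)\,\mathrm{OPT}$. It uses no advance knowledge of the realized numbers of visits. Each patient keeps one nurse, and two patients of a nurse are always visited in the same order. The policy can be computed, and each decision made, in time polynomial in the input size, the number of nurses and $\max_G h_GN_G$.*

## 3 The booking problem

In the booking problem, each accepted referral needs one visit, and all visits take place after booking ends. Referrals $j=1,\dots,n$ are examined in this order. Referral $j$ has value $w_j>0$ and appears independently with probability $p_j>0$. If it appears, it must immediately be rejected or assigned to an eligible team. Eligibility is arbitrary, subject to (1).

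We absorb service times into the metric by adding $(e_j+e_{j'})/2$ to the distance between distinct points $j$ and $j'$, with service time zero at a depot. Let $V^*$ be the best expected value of an online policy under which the referrals of team $i$ always fit into one closed tour through $o_i$ of length

$$B_i=m_i(1+\beta)\chi_i.$$

This relaxes the requirement that they fit into $m_i$ shifts.

**Theorem 2.** *There is a polynomial-time randomized booking policy with expected value at least $4\cdot10^{-17}\beta V^*$. It assigns each accepted referral immediately to a nurse and inserts it into that nurse's route without reordering earlier referrals. Every route of team $i$ has length at most $(1+\beta)\chi_i$.*

The benchmark has to be online, as a standard example shows (cf. Babaioff et al. 2007). Take $q^q$ sites, so far apart that a single nurse can serve only one of them. Give each site $q$ referrals with probability $1/q$, unit value and negligible service time. An online policy earns at most 2 in expectation, whereas foresight earns at least $(1-1/e)q$.

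A policy can decide whether it would accept $j$ before seeing whether $j$ appears. If it would, we say that it is *willing* to take $j$. When this has probability $\pi_j$, the expected value is $\sum_jp_jw_j\pi_j$.

Consider first one depot $o$ and one route. Let $V(B)$ be the optimal online value when the accepted referrals must fit into a closed tour through $o$ of length $B$.

**Proposition 1.** *In polynomial time, one can compute a policy and numbers $u_j\in[0,1]$ such that*

$$u_j/2\le\pi_j\le u_j,\qquad \sum_jp_jw_ju_j\ge \frac{V(B)}{2\cdot10^{12}}.$$

*The policy maintains, by insertions only, a tour through $o$ and its accepted referrals of length at most $250B$.*

## 4 A policy for a single route

This section proves Proposition 1. Discard referrals farther than $B/2$ from $o$, and assume that $n\ge1$ remain. Add $B/n$ to every distance between distinct points, and then replace $B$ by $3B$. Every previously feasible set remains feasible.

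We may therefore assume that every single referral is feasible and that all nonzero distances lie in $[B/(3n),B]$. It now suffices to keep the tour within $83B$. Write $V=V(B)$ and $P=\sum_jp_jw_j$, so that $P/n\le V\le P$.

### 4.1 Chains

Fix a point $x$ and put $f(y)=d(x,y)$. For distinct points, write

$$y\prec z\quad\text{if}\quad f(z)-f(y)\ge d(y,z)/2.$$

By the triangle inequality, this is a partial order with least element $x$. An *$(x,\rho)$-chain* is a set of pairwise comparable points within distance $\rho$ of $x$. Starting at $x$, visiting the chain in order and returning takes at most $3\rho$.

In a sequence of points beginning with $o$, let $r(y)$ be the distance from $y\ne o$ to the nearest earlier point. The sum of these distances can exceed the shortest tour by a logarithmic factor. The next theorem says that this excess can be placed in chains.

**Theorem 3.** *There is a deterministic online rule with the following property. Given distinct points $o,x_1,x_2,\dots$ of a metric space, it either declares each new point a hub or places it in a chain owned by an earlier hub. A hub $x$ owns at most 210 chains, each an $(x,r(x))$-chain. If all the points lie on a tour of length $L$, then*

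$$\sum_{\text{hubs }x}r(x)\le2\cdot10^7L.$$

The proof is in the Appendix. We use the rule only to analyze the optimal policy.

The *permitted radii* are the numbers $B2^{-i}\ge B/(3n)$, for integers $i\ge0$. When $L\le B$, give each hub $x$ exactly 210 chains, some possibly empty, and round their radius $r(x)$ up to a permitted one. Give $o$ one empty chain of radius $B$. Then

$$\sum_{\text{chains}}\rho\le CB,\qquad C=10^{10}. \tag{2}$$

### 4.2 Two local programs

Fix a price $\theta>0$ per unit of route length, and let $s_j=\min\{w_j/\theta,B\}$. Roughly, $s_j$ is the detour that referral $j$ can pay for. Given a center $x$, a permitted radius $\rho$ and a set of *available* referrals, we define two programs.

**The lane.** This is the optimal online policy for accepting available referrals so that they form an $(x,\rho)$-chain. Add artificial least and greatest elements to the order. Let $H_j(y,z)$ be the optimal value from steps $j,\dots,n$ in the gap between consecutive chain elements $y\prec z$, with $H_{n+1}=0$. If $j$ is available, $f(j)\le\rho$ and $y\prec j\prec z$, then

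$$H_j(y,z)=H_{j+1}(y,z)+p_j\big[w_j+H_{j+1}(y,j)+H_{j+1}(j,z)-H_{j+1}(y,z)\big]^+.$$

Otherwise $H_j(y,z)=H_{j+1}(y,z)$. A referral belongs to at most one gap, so backward induction shows that the value of any state is the sum of its gap values. A forward recursion on the probability that each pair is a gap gives the probability $u_j$ that the lane is willing to take $j$. Both recursions take polynomial time.

**The corridor.** Consider a fixed $(x,\rho)$-chain $x=y_0\prec\dots\prec y_t$, whose points serve only as waypoints. For a referral $j$, let $i$ be the last index with $f(y_i)\le f(j)$. The chain *catches* $j$ if $j$ is available, $s_j\le\rho$, and $j$ is within $6s_j$ of $y_i$ or, when it exists, $y_{i+1}$.

The corridor is the chain that maximizes the sum of $p_jw_j$ over caught referrals. This sum is additive over consecutive pairs and the last point, so the corridor is found by a longest-path computation in an acyclic graph. Put $u_j=1$ for caught referrals and $u_j=0$ otherwise.

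We will use the following fact:

$$\text{an available }j\text{ with }s_j\le\rho\text{ is caught if it is within }2s_j\text{ of any chain point.} \tag{3}$$

Indeed, let $y$ be that point. One of $y_i,y_{i+1}$ has its $f$-value between $f(y)$ and $f(j)$. Its $f$-value thus differs from $f(y)$ by at most $2s_j$, so it is within $4s_j$ of $y$ and within $6s_j$ of $j$.

A program $a$ of either kind has a center $x_a$, a radius $\rho_a$, a vector $(u_{aj})_j$, and a value $\nu_a=\sum_jp_jw_ju_{aj}$. In both cases, $u_{aj}>0$ implies $d(x_a,j)\le7\rho_a$.

### 4.3 A catalogue of programs

**Algorithm 1. Building the catalogue for a price $\theta$**

*Step 1:* Make all referrals available and set $\rho=B$.

*Step 2:* Compute the lane and the corridor of radius $\rho$ at every center. If one has value at least $\theta\rho$, add it to the catalogue, make every $j$ with $\sum_au_{aj}\ge1$ unavailable, and repeat this step.

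*Step 3:* Let $Q_\rho$ be the set of unavailable referrals. If $\rho/2$ is permitted, halve $\rho$ and return to Step 2. Otherwise stop.

We always have $\sum_au_{aj}\le2$. Hence the catalogue has total value at most $2P$ and contains at most $6nP/(\theta B)$ programs.

For a set $A$ of points, let $\nu(A)$ be the total value of the catalogue programs with $d(x_a,A)\le10\rho_a$.

**Proposition 2.** *Let $A$ consist of $o$ and the referrals accepted by an optimal policy. Then*

$$V\le3C\theta B+2\,\mathbb E[\nu(A)].$$

*Proof.* Call $j$ *exposed* to a set $S$ if $j\in Q_\rho$ and $d(j,S)\le3\rho$ for some permitted $\rho$. The programs that made such a $j$ unavailable have radii at least $\rho$, because Algorithm 1 treats large radii first. Each is therefore centered within $7\rho_a+3\rho\le10\rho_a$ of $S$. Their numbers $u_{aj}$ sum to at least one, so

$$\sum_{j\text{ exposed to }S}p_jw_j\le\nu(S). \tag{4}$$

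We next show that every set $S\ni o$ with a tour of length at most $B$ satisfies

$$\sum_{j:\,d(j,S)\le s_j}p_jw_j\le C\theta B+\nu(S). \tag{5}$$

Order $S$ by starting at $o$ and repeatedly taking the point farthest from those already taken. Apply Theorem 3, and add each chain's owner to the chain.

In this order the distances $r(y)$ are nonincreasing. So every point of $S$ is within $s_j$ of a point $y$ that equals $o$ or has $r(y)\ge s_j$. If $d(j,S)\le s_j$, some such $y$ is within $2s_j$ of $j$. This $y$ belongs to a chain of radius $\rho\ge s_j$. That is immediate for $o$ and for hubs, and a member $y$ of a chain owned by $x$ has $r(y)\le d(x,y)\le\rho$.

If $j\in Q_\rho$, then $j$ is exposed to $S$. Otherwise, by (3), the chain catches $j$ when the available set is the complement of $Q_\rho$. The stopping condition in Step 2 bounds the value caught by that chain by $\theta\rho$. Thus (2) and (4) give (5).

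Now apply Theorem 3 to $A$ in order of acceptance. Let $A_{<j}$ be the part of $A$ present before step $j$, which is independent of whether $j$ appears. The accepted referrals fall into four classes.

*(a) Members of a chain of radius $\rho$ that lie outside $Q_\rho$.* Condition on the history up to the creation of the chain's hub. These members are then selected by an online policy that is feasible for the corresponding lane problem. Their conditional expected value is at most $\theta\rho$, by Step 2. By (2), the class contributes at most $C\theta B$.

*(b) Members of a chain of radius $\rho$ that lie in $Q_\rho$.* The hub was accepted earlier, so such a $j$ is exposed to $A_{<j}$. By independence and (4), the class contributes at most

$$\sum_jp_jw_j\,\mathbb P(j\text{ is exposed to }A_{<j})\le\mathbb E[\nu(A)].$$

*(c) Hubs with $r(j)>s_j$.* Since $r(j)\le B$, these satisfy $w_j<\theta r(j)$. They contribute at most $C\theta B$.

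*(d) Hubs with $r(j)\le s_j$.* By independence and (5), they contribute at most

$$\sum_jp_jw_j\,\mathbb P\big(d(j,A_{<j})\le s_j\big)\le C\theta B+\mathbb E[\nu(A)].$$

Adding the four bounds proves the proposition. ∎

### 4.4 Selecting programs

Represent program $a$ by a new node with prize $\nu_a$, attached to $x_a$ by an edge of length $\rho_a$. We use the following consequence of the orienteering algorithm of Chekuri et al. (2012), after the usual rounding of prizes. Given a metric, a root, nonnegative prizes and a length budget, one can find in polynomial time a closed walk through the root that respects the budget and collects at least a quarter of the optimal prize.

Run this algorithm with root $o$ and budget $45B$. Call $\theta$ *successful* if the prize collected is at least $\theta B/4$.

Every $\theta$ with $\theta B\le V/(4C)$ is successful. Indeed, Proposition 2 then gives a feasible set $A$ with $\nu(A)\ge\theta B$. Among the programs counted in $\nu(A)$, take a minimal family of value at least $\theta B$. Since $\nu_a\ge\theta\rho_a$ and $\rho_a\le B$, its radii sum to at most $2B$. Visiting the node of program $a$ adds at most $22\rho_a$ to the tour of $A$, so the total length is at most $45B$.

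We test the $O(\log n)$ values $\theta B=P2^{-i}\ge P/(8Cn)$, $i\ge0$. Each catalogue has $O(n^2)$ programs. We keep the largest successful price, which satisfies

$$\theta B\ge V/(8C). \tag{6}$$

### 4.5 Executing the programs

Several lanes may want the same referral. We keep them independent by giving them simulated arrivals, and then use the familiar correlation-gap estimate (see Agrawal et al. 2012).

**Proposition 3.** *Suppose policies $a=1,2,\dots$ have willingness probabilities $\pi_{aj}$ with $\sum_a\pi_{aj}\le2$. They can be run together so that each receives a subset of the referrals accepted in a valid run of its own, and no referral is assigned twice. The combined policy is willing to take $j$ with probability*

$$1-\prod_a(1-\pi_{aj})\ge\frac25\sum_a\pi_{aj}.$$

*Proof.* At step $j$, show the real arrival indicator to the first willing policy, if there is one. That policy receives $j$ if it appears. Show every other policy a fresh Bernoulli($p_j$) indicator. Each policy updates its state as though its indicator were real.

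Conditional on the past, the indicators shown are independent Bernoulli($p_j$) variables. The runs therefore have their correct distributions and are mutually independent. This gives the product formula. The inequality follows from $1-e^{-t}\ge2t/5$ on $[0,2]$. ∎

*Proof of Proposition 1.* In the selected walk, replace the round trip of length $2\rho_a$ to each program node by a loop through that program's chain, of length at most $3\rho_a$. The resulting walk has length at most $68B$. Either the selected lanes or the selected corridors have total value at least $\theta B/8$.

In the first case, run the lanes together by Proposition 3, and let $u_j=\pi_j$. Then $\sum_jp_jw_ju_j\ge\theta B/20$. Order the accepted referrals by lane and, within each lane, by $\prec$. Only insertions are needed.

In the second case, let $U$ be the set of referrals caught by the selected corridors. No referral is caught by two of them, so we can choose $\varphi\le1$ with $\varphi\sum_{j\in U}p_jw_j=\theta B/8$. Set $u_j=\varphi$ on $U$ and $u_j=0$ elsewhere.

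The policy is willing to take $j\in U$ if an independent coin of probability $\varphi$ succeeds and the value accepted so far is below $\theta B/4$. By Markov's inequality, the latter condition has probability at least $1/2$. Hence $u_j/2\le\pi_j\le u_j$.

Insert each accepted $j$ by a round trip of length at most $12s_j$ from a waypoint. The numbers $s_j$ of all accepted referrals but the last sum to at most $B/4$, and the last is at most $B$. The round trips therefore add at most $15B$.

In both cases, skipping the waypoints leaves a tour of length at most $83B$. By (6), $\sum_jp_jw_ju_j\ge V/(160C)$. ∎

## 5 The multi-nurse problem

### 5.1 Respecting the shift limit

Apply Proposition 1 to a team with parameters $m,\chi$ and budget $B=m(1+\beta)\chi$. We divide its growing tour among nurses online.

Parametrize the tour by length, starting at the depot, and maintain a partition into segments. Initially the whole tour is one segment. When an insertion replaces an edge by two edges, move any segment endpoints on the old edge proportionally onto the new path. No segment becomes shorter, and earlier referrals stay in their segments.

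Next, halve any segment longer than $\beta\chi$, repeatedly if necessary. Number the segments in order of creation. Give the new referral, permanently, the number of a current segment that contains it.

Every segment created by halving is longer than $\beta\chi/2$, and the tour has length at most $250B$. The segments ever created form a binary tree, so there are at most

$$K=\lceil1000B/(\beta\chi)\rceil$$

of them. Note that $m\le K\le2001m/\beta$.

When a number is given out for the last time, all referrals with that number lie on a path of length at most $\beta\chi$. By (1), connecting the first and last of them to the depot adds at most $\chi$. They therefore fit into one extended shift.

In advance, choose $m$ distinct numbers uniformly from $\{1,\dots,K\}$, one for each nurse. Simulate the policy of Proposition 1, and actually accept only the referrals with these numbers. This multiplies every willingness probability by $m/K$. After scaling the $u_j$ by the same factor, we have a feasible team policy with

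$$u_j/2\le\pi_j\le u_j,\qquad\sum_jp_jw_ju_j\ge\frac{\beta\,V(B)}{4.002\cdot10^{15}}. \tag{7}$$

### 5.2 Coordinating the teams

We treat teams one after another, as the heuristic of Khorasanian et al. (2024) does for nurses. That heuristic reduces the remaining arrival rates. Ours keeps the probabilities unchanged and withdraws a referral once enough teams want it.

*Proof of Theorem 2.* For $i=1,2,\dots$, compute the policy in (7) for team $i$, restricted to its eligible referrals with $\sum_{i'<i}u_{i'j}<1$. Let $V_i$ be the single-route optimum of this restricted instance, and put $Z=\sum_{i,j}p_jw_ju_{ij}$. Since $\sum_iu_{ij}\le2$, Proposition 3 combines the team policies into one with expected value at least $Z/5$.

Let $Q=\{j:\sum_iu_{ij}\ge1\}$. Any policy earns at most $\sum_{j\in Q}p_jw_j\le Z$ from $Q$. The referrals outside $Q$ that an optimal policy gives to team $i$ are selected by a feasible policy for that team's restricted instance. Hence, by (7),

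$$V^*\le Z+\sum_iV_i\le5\cdot10^{15}Z/\beta,$$

which proves the theorem. ∎

### 5.3 Recurring visits with an uncertain end

*Proof of Theorem 1.* Fix a group $G$, and put $h=h_G$ and $W=hN_G$. Divide time into windows of $W$ days, numbered $0,1,2,\dots$. A patient of this group completes care within $W$ days after referral. All of that patient's visits fall on days with the same residue modulo $h$.

Form a booking instance from the group's referral opportunities in window 0. An opportunity of type $k$ on day $t$ has value $\gamma^{t-1}R_k$. Create one copy of each team for each residue modulo $h$. A copy is eligible if the team is eligible and some permissible first-visit day has that residue. Let $V_G^*$ be the optimal value of this instance.

We first bound the revenue that any HRSP policy earns from $G$ in window 0. Divide days $1,\dots,2W$ into $2N_G$ blocks of $h$ days. For a fixed block, define a booking policy as follows. It simulates the HRSP policy, sampling all numbers of visits and all other arrivals privately. It keeps an accepted referral exactly when that referral has a visit in the block, and gives it to the corresponding team copy.

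This decision can be made on arrival. The referrals given to one copy are all visited by that team on the same day, so the booking policy is feasible. Its expected value is at most $V_G^*$.

A patient with $J$ visits is kept for exactly $J$ blocks and earns $J/\mu_k$ times the booking value. Summing over blocks bounds the expected revenue of the window by $2\kappa_GV_G^*$. The same argument applies to later windows, with the earlier history also sampled privately. Thus

$$\mathrm{OPT}\le\sum_G\frac{2\kappa_GV_G^*}{1-\gamma^{h_GN_G}}. \tag{8}$$

Now define a policy for group $G$. It runs the policy of Theorem 2 in every even window and rejects all other referrals. Each accepted patient starts on a day with the assigned residue and stays with the assigned nurse. On any day, a nurse visits a subset of one booking route, in the order of that route. This is feasible whatever the numbers of visits are, and all patients finish before the next even window begins. The expected revenue $\mathrm{ALG}_G$ satisfies

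$$\mathrm{ALG}_G\ge\frac{4\cdot10^{-17}\beta V_G^*}{1-\gamma^{2W}}\ge\frac{2\cdot10^{-17}\beta V_G^*}{1-\gamma^{W}}.$$

Finally, choose group $G$ at the start with probability $\kappa_G/\kappa$. By (8), the expected revenue is at least $10^{-17}(\beta/\kappa)\,\mathrm{OPT}$. ∎

## 6 Conclusions and suggestions for future research

We approximated the optimal policy of the multi-nurse HRSP within $O(\kappa/\beta)$ in polynomial time, assuming independent referrals, immediate decisions, no diversions, a revenue objective and condition (1). For the underlying booking problem the factor is $O(1/\beta)$. The proved constant has no numerical use, and we report no experiments. The result shows that the geography, the number of nurses and the range of referral values do not force a growing loss on tractable policies.

Open directions include (i) reducing the constant, (ii) competing with policies that use daily batches or diversions, (iii) removing the dependence on $\kappa$ or $\beta$, and (iv) testing the gap values $H_j(y,z)$ as basis functions in approximate dynamic programming.

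## Appendix: Proof of Theorem 3

Step 1 defines the rule. Step 2 defines two quantities for each hub whose totals are $O(L)$. Steps 3 to 5 bound $r(x)$ by these quantities.

### Step 1. The rule

Two points $y,z\ne o$ *touch* if $d(y,z)\le(r(y)+r(z))/4$. The depot has level 0 and is not a hub. A new point that touches no earlier hub has level 1. Otherwise, its *parent* is an earlier hub of highest level that it touches, and its level is one more than its parent's.

For a hub $x$, put $\sigma(x)=r(x)/2500$. The first member of a chain is its *founder*. Suppose a new point $z$ has parent $x$ and $d(z,x)\le24\sigma(x)$.

- If a chain of $x$ has its founder within $\sigma(x)$ of $z$, take the first such chain. The point $z$ joins it if $z$ is comparable with all its members in the order centered at $x$.
- If there is no such founder and $x$ owns fewer than 210 chains, then $z$ founds a new chain of $x$.

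In every other case, the new point becomes a hub. It remains to prove the bound on $\sum r(x)$.

Embed the finite metric isometrically in a space $\ell_\infty^N$. Write $\mathrm{Ball}(y,t)$ for closed balls there, and put $D(y)=\mathrm{Ball}(y,r(y)/4)$. Two points touch exactly when their balls $D$ intersect. We need three facts.

**(F1)** If $z$ touches an earlier point $y$, then $\mathrm{Ball}(z,r(z)/2)\subseteq\mathrm{Ball}(y,r(y)/2)$.

Indeed, $r(z)\le d(y,z)\le(r(y)+r(z))/4$ gives $r(z)\le r(y)/3$. Hence $d(y,z)+r(z)/2\le r(y)/2$.

**(F2)** Hubs of equal level have disjoint balls $D$. If $x$ is a hub of level $g$, then $D(x)$ contains no input point of level below $g$.

Indeed, earlier points are at distance at least $r(x)$ from $x$, and later points that touch $x$ have level above $g$.

**(F3)** If $z$ comes after a hub $x$ and $d(z,x)\le24\sigma(x)$, then the parent of $z$ is $x$ or a hub later than $x$.

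Indeed, $r(z)\le d(z,x)$ gives $D(z)\subseteq D(x)$. So $z$ touches $x$. Any hub earlier than $x$ that touches $z$ also touches $x$, and therefore has lower level than $x$.

### Step 2. Two quantities with bounded totals

Let $\Gamma$ be the union of the straight segments of a tour of length $L$. Let $\varepsilon$ be $10^{-7}$ times the smallest distance between input points, so that $\varepsilon\le\sigma(x)/4000$ for every hub. Cut the segments into finitely many closed pieces of length at most $\varepsilon$.

Let $S_g$ be the set of input points of level at most $g$. A *$g$-partition* divides the pieces into blocks, each identified with its union $E$, such that

$$\operatorname{diam}E\le d(E,S_g)/10+\varepsilon. \tag{9}$$

Let $\Phi_g$ be the minimum of $\sum_E\operatorname{diam}E$ over $g$-partitions. Single pieces satisfy (9), and the condition tightens as $g$ grows. Thus $0\le\Phi_0\le\Phi_1\le\dots\le L$.

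For each $g\ge1$, fix an optimal $(g+1)$-partition. For a hub $x$ of level $g$, define

$$\eta(x)=\max_{\mathcal V}\Big(\sum_{E\in\mathcal V}\operatorname{diam}E-\operatorname{diam}\bigcup\mathcal V\Big)\ge0,$$

where $\mathcal V$ ranges over families of blocks of that partition contained in $\mathrm{Ball}(x,25\sigma(x))$. The empty family has value zero.

Merge a maximizing family into one block. It has diameter at most $50\sigma(x)$ and, by (F2), distance at least $600\sigma(x)$ from $S_{g-1}$. The families of different level-$g$ hubs are disjoint. Performing all these merges therefore gives a $(g-1)$-partition, so the level-$g$ values of $\eta$ sum to at most $\Phi_{g+1}-\Phi_{g-1}$. Consequently,

$$\sum_x\eta(x)\le2L. \tag{10}$$

Next, let $F(x)$ be the part of $\Gamma\cap D(x)$ outside the balls $D(z)$ of all hubs of higher level. These sets are pairwise disjoint. Writing $|\cdot|$ for length,

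$$\sum_x|F(x)|\le L. \tag{11}$$

We will prove that every hub satisfies

$$\sigma(x)\le|F(x)|+1440\,(\eta(x)+\varepsilon). \tag{12}$$

Since $\varepsilon\le\sigma(x)/4000$, this gives $\sigma(x)\le2|F(x)|+2880\,\eta(x)$. Then (10) and (11) give $\sum_xr(x)\le2500\cdot5762\,L\le2\cdot10^7L$, as required.

Fix a hub $x$ of level $g$. Write $\sigma=\sigma(x)$, $\eta=\eta(x)$, $\eta'=\eta+\varepsilon$ and $f=d(x,\cdot)$. We may assume $\eta'\le\sigma/3$, since otherwise (12) is immediate. All blocks below belong to the fixed $(g+1)$-partition. The set $S_{g+1}$ in (9) contains $x$ and every point with parent $x$.

We use one observation repeatedly. If a ball of radius $t$ is centered on $\Gamma$ and does not contain $\Gamma$, then the blocks meeting it have total diameter at least $t$. This holds because $\Gamma$ is connected, so distance from the center takes every value in $[0,t]$ on those blocks.

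### Step 3. A nearly radial sequence of blocks

Follow a path in $\Gamma$ from $x$ until it first reaches distance $20\sigma$. Among the blocks meeting this path, choose distinct blocks $E_1,\dots,E_t$ such that consecutive ones intersect, $E_1$ contains $x$, and $E_t$ contains the endpoint. Put $\delta_l=\operatorname{diam}E_l$. By (9), $\delta_l\le3\sigma$, so these blocks lie in $\mathrm{Ball}(x,23\sigma)$. Also $\sum_{l\le t}\delta_l\ge20\sigma$.

Let $u\in E_i$ and $v\in E_j$, with $i\le j$, realize the diameter of their union. By the definition of $\eta$,

$$\sum_{l\le t}\delta_l-\eta\le d(u,v)\le\sum_{l=i}^j\delta_l.$$

Thus $d(x,E_i)\le\sum_{l<i}\delta_l\le\eta$, and (9) gives $d(x,u)\le1.1\eta+\varepsilon$. It follows that $f(v)\ge\sum_{l\le t}\delta_l-3\eta'$.

Call $E_1,\dots,E_j$ the *spine*, and put $\Lambda=\sum_{l\le j}\delta_l$. Then

$$\Lambda\ge f(v)\ge19\sigma,\qquad f(v)\ge\Lambda-3\eta'. \tag{13}$$

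Choose *joints* $q_0=x$, $q_l\in E_l\cap E_{l+1}$ for $0<l<j$, and $q_j=v$. Some partial sum $\delta_1+\dots+\delta_l$ lies in $[8\sigma,11\sigma]$. Let $b$ be the corresponding joint. Then $f(b)\le11\sigma$, and every point of the spine is within $\Lambda-8\sigma$ of $b$.

Let $\mathcal V$ consist of the spine and all other blocks meeting $\mathrm{Ball}(b,5\sigma)$. By (9), the other blocks lie in $\mathrm{Ball}(b,7\sigma)$. Hence $\bigcup\mathcal V$ has diameter at most $\Lambda$ and lies in $\mathrm{Ball}(x,25\sigma)$. By the definition of $\eta$, the other blocks have total diameter at most $\eta$.

Define nonnegative weights on $\mathcal V$ by

$$\omega(E_l)=\delta_l-\big(f(q_l)-f(q_{l-1})\big)$$

on the spine, and $\omega(E)=\operatorname{diam}E$ on the other blocks. By (13),

$$\omega(\mathcal V)\le4\eta'. \tag{14}$$

### Step 4. Nearby hubs were refused by a chain

First, $x$ never owns 210 chains. Its founders lie in $S_{g+1}$, are within $24\sigma$ of $x$, and are more than $\sigma$ apart. For each founder $y$, the blocks meeting $\mathrm{Ball}(y,\sigma/4)$ have total diameter at least $\sigma/4$. By (9), they lie in $\mathrm{Ball}(y,\sigma/3)$, so different founders give different blocks. With $M$ founders, we obtain $M\sigma/4\le50\sigma+\eta$, and hence $M<210$.

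Now let $q\in\mathrm{Ball}(b,\sigma)$ lie in $D(z')$ for a hub $z'$ of level above $g$. We claim that $q\in\mathrm{Ball}(z,r(z)/2)$ for some hub $z$ with parent $x$ and $d(z,x)\le24\sigma$.

Since $f(q)\le12\sigma$, the hub $z'$ touches $x$. It has higher level, so it comes later than $x$. Any hub $z$ later than $x$ with $q\in\mathrm{Ball}(z,r(z)/2)$ satisfies

$$d(z,x)\le12\sigma+r(z)/2\le12\sigma+d(z,x)/2,$$

and so $d(z,x)\le24\sigma$. By (F3), its parent is $x$ or another hub later than $x$. In the latter case, (F1) shows that the parent's half-radius ball also contains $q$. Following parents from $z'$ proves the claim.

Let $\mathcal Z$ be the set of hubs obtained in this way, as $q$ varies. Since $x$ never reached its limit on chains, each $z\in\mathcal Z$ became a hub because it was incomparable with an earlier chain member $y$. Both points are within $\sigma$ of that chain's founder. With $\delta=d(z,y)$, we have

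$$r(z)\le\delta\le2\sigma,\qquad|f(z)-f(y)|<\delta/2. \tag{15}$$

Moreover, $y,z\in S_{g+1}$, $d(z,b)\le2\sigma$ and $d(y,b)\le4\sigma$.

### Step 5. Covering the refused hubs

For each $z\in\mathcal Z$, we find a family $\mathcal V_z\subseteq\mathcal V$ whose weight $\omega_z=\omega(\mathcal V_z)$ satisfies

$$\omega_z\ge\delta/40,\qquad\bigcup\mathcal V_z\subseteq\mathrm{Ball}(z,80\omega_z). \tag{16}$$

Consider the balls of radius $\delta/40$ around $z$ and $y$. Both lie in $\mathrm{Ball}(b,5\sigma)$. By (9), every block meeting either ball has diameter at most $\delta/40$.

*Case 1: one of the two balls meets no spine block.* Let $\mathcal V_z$ be the blocks meeting that ball. Their weights are their diameters, which total at least $\delta/40$. They lie in $\mathrm{Ball}(z,2\delta)$, so (16) holds.

*Case 2: both balls meet spine blocks.* Then there is a joint within $\delta/20$ of $z$ and another within $\delta/20$ of $y$. Let $\mathcal V_z$ be the spine blocks between these joints, and let $\lambda$ be their total diameter. We have $\lambda\ge0.9\delta$. By (15), the $f$-values of the two joints differ by at most $0.6\delta\le2\lambda/3$. Hence $\omega_z\ge\lambda/3\ge0.3\delta$. The blocks lie within $\delta/20+\lambda\le4\omega_z$ of $z$, so (16) holds again.

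Scan $\mathcal Z$ in nonincreasing order of $\omega_z$. Keep $z$ if $\mathcal V_z$ shares no block with a family already kept. By (14), the kept weights sum to at most $4\eta'$.

Every $\mathcal V_z$ shares a block with a kept family $\mathcal V_{z^*}$ having $\omega_{z^*}\ge\omega_z$. By (15) and (16), $d(z,z^*)\le160\omega_{z^*}$ and $r(z)/2\le20\omega_{z^*}$. Therefore

$$\mathrm{Ball}(z,r(z)/2)\subseteq\mathrm{Ball}(z^*,180\omega_{z^*}).$$

By Step 4, the set $\Gamma\cap\mathrm{Ball}(b,\sigma)$ is thus covered by $F(x)$ and by balls of total diameter at most $360\cdot4\eta'=1440\eta'$. The 1-Lipschitz function $d(b,\cdot)$ maps this set onto $[0,\sigma]$. Hence $\sigma\le|F(x)|+1440\eta'$, which is (12). ∎
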